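**Note**

Claude

*Autonomous unpublished manuscript*

# Weighted covers give the exact cost of learning with errors under a fixed distribution

**Abstract**

Benedek and Itai proved that a concept class is learnable under a known distribution exactly when it has a finite cover at every scale. We strengthen this to a formula for the cost of learning. The teacher may mislabel each example with probability at most $\zeta\le\frac12$, depending on the point and on the earlier examples. The cost is the expected number of prediction mistakes in excess of those made by the target. The main result is that for every class, distribution and sample size, the optimal cost equals the size of the best *weighted cover*, up to a factor $O(\log(1/\zeta))$. This factor is an absolute constant for $\frac14\le\zeta\le\frac12$, and for small $\zeta$ no quantity defined from the distances between concepts can do better.

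The result also holds target by target: every learner is matched, on all targets at once, by a learner built from a weighted cover. For plane regions with a Lipschitz boundary and $\zeta=\frac12$, the optimal cost of $n$ examples has order $\sqrt n\,(\log n)^{3/4}$.

## 1. Introduction

Let $C$ be a concept class and $D$ a distribution known to the learner. Write $d(b,c)$ for the probability that $b$ and $c$ disagree, and $n_D(\varepsilon)$ for the least size of an $\varepsilon$-cover of $C$. Benedek and Itai [2, Theorem 4.9] showed that $C$ is learnable if and only if $n_D(\varepsilon)$ is finite for all $\varepsilon>0$. They also showed that finite covers suffice when labels are flipped independently at a rate $\zeta<\frac12$. Their upper and lower bounds on the sample size use covers of different radii. They differ by a further factor $1/\varepsilon$ without errors, and $1/(\varepsilon^2(1-2\zeta)^2)$ with errors.

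In this paper we allow more general errors and obtain bounds that match. The probability of a wrong label is only required to be at most $\zeta$. The learner predicts each of $n$ labels from the preceding examples, and $V_n$ denotes the minimax expected number of mistakes beyond those of the target. We prove that $V_n$ has the order of

$$\Psi_n=\inf_{(\mu_a)}\ \sup_{c\in C}\ \sum_a\frac1a\,\ln\frac1{\int e^{-a^2n\,d(c,b)}\,d\mu_a(b)} .$$

Here $a$ runs through $1,\frac18,\frac1{64},\dots$ down to $1-2\zeta$, and each $\mu_a$ is a probability measure on sets. No regularity of $C$ or $D$ is assumed. The theorem of [2] is recovered from the question of when the cost is $o(n)$.

When the error rate is a fixed constant, one scale of entropy governs the problem, by the methods of Birgé [3], Haussler and Opper [9] and Yang and Barron [17]. This corresponds to a single term of the sum. When the error probability depends on the point, Massart and Nédélec [14] gave upper bounds under Vapnik–Chervonenkis or bracketing conditions, and matching lower bounds for classes with suitably regular entropy. Zhivotovskiy and Hanneke [18] sharpened the distribution-free bounds.

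For random points with arbitrary labels [11], Rakhlin, Sridharan and Tewari [15] showed that the regret against the best concept *in hindsight* has the order of the Rademacher complexity. That quantity does not involve $\zeta$, and covers do not control it. For example, the finite subsets of $[0,1]$ have a one-element cover under the uniform distribution, and hindsight regret $n/2$. To our knowledge, the order of $V_n$ for general classes was not known, even at $\zeta=\frac12$. Section 6 shows that neither a single scale nor an entropy integral gives it.

The functional $\Psi_n$ is a relative of the majorizing measures of Fernique and Talagrand [16], and of their information-theoretic forms in Asadi, Abbe and Verdú [1] and Liu [13]. We do not use the majorizing measure theorem. Our learner combines online chaining [4, 6] with the multiplicative updates of [5, 7]. The main new ingredient is a teacher who imposes the costs of all scales simultaneously. It centers the signal at each scale so that fine scales do not disclose coarse ones. Centering a signal at the observer's current estimate is an old device, used for instance in Kyle's model of insider trading [10].

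Sections 2 and 3 give the definitions. Section 4 proves the upper bound, and Section 5 the lower bound and the main result. Section 6 contains examples. Two limitations should be stated at once. The lower bound uses error probabilities that depend on earlier examples, and for error-free labels our bounds differ by a logarithm. We do not consider running time.

## 2. Learning with errors for distribution D

Let $D$ be a distribution on a measurable space $X$. A *concept* is a measurable set, identified with a function $c:X\to\{-1,1\}$. Put $d(b,c)=D\{x:b(x)\ne c(x)\}$. A nonempty class $C$ is *finitely coverable* if for every $\varepsilon>0$ there are finitely many sets such that each $c\in C$ is within distance $\varepsilon$ of one of them. Logarithms written $\log$ are binary, and information is measured in nats.

Write $H_t=((x_1,y_1),\dots,(x_t,y_t))$ for the first $t$ examples. Each $x_t$ is drawn from $D$, independently of the past. A *teacher* is a sequence of measurable functions $\beta_t(H_{t-1},x)\in[-1,1]$, and the label $y_t\in\{-1,1\}$ has conditional mean $\beta_t(H_{t-1},x_t)$. For $0\le\zeta\le\frac12$ put

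$$h=1-2\zeta .$$

A *$\zeta$-teacher for $c$* is one with $\beta_t(H_{t-1},x)\,c(x)\ge h$ everywhere. Thus each label is wrong with conditional probability at most $\zeta$. The independent errors of [2] are the case $\beta_t=hc$.

A *learning function* $f$ maps each sample $H_{t-1}$ to a hypothesis $p_t:X\to[-1,1]$, jointly measurable in the sample and the point. The hypothesis predicts $1$ at $x$ with probability $(1+p_t(x))/2$. Fix $n\ge1$. The *regret* with respect to $c$ is the expected number of mistakes of the learner minus that of $c$, namely

$$R=\frac12\sum_{t=1}^nE\,y_t\big(c(x_t)-p_t(x_t)\big).$$

For a $\zeta$-teacher for $c$ this equals

$$R=\frac12\sum_{t=1}^nE\,|\beta_t|\,|c(x_t)-p_t(x_t)| .\tag{1}$$

Let $R_f(c)\in[0,n]$ be the supremum of $R$ over all $\zeta$-teachers for $c$, and define

$$V_n(C,\zeta)=\inf_f\sup_{c\in C}R_f(c).$$

By (1), replacing each $p_t$ by its sign at most doubles $R_f(c)$. Hence requiring hypotheses to be sets, as in [2], affects only the constants.

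## 3. Weighted covers

Put $a_k=8^{-k}$. Let $K$ be the least $k\ge0$ with $a_k\le h$, and let $K=\infty$ if $h=0$.

**Definition** (*Weighted cover*). A *weighted cover* is a sequence $w=(\mu_k)_{0\le k\le K}$ of probability measures, each on a family of sets $b$ for which $b(x)$ is jointly measurable. For a concept $c$ let

$$\psi_k(c)=-\frac1{a_k}\ln\int e^{-a_k^2n\,d(c,b)}\,d\mu_k(b),\qquad \Psi_w(c)=\sum_{k=0}^K\psi_k(c).$$

Finally, let $\Psi_n(C,\zeta)=\inf_w\sup_{c\in C}\Psi_w(c)$.

We use the Gibbs variational formula: for bounded $F$,

$$\ln\int e^F d\mu=\max_q\Big\{\int F\,dq-\mathrm{KL}(q\|\mu)\Big\},\tag{2}$$

where $q$ ranges over probability measures. It gives

$$\psi_k(c)=\min_q\Big\{\frac{\mathrm{KL}(q\|\mu_k)}{a_k}+a_kn\int d(c,b)\,dq(b)\Big\}.\tag{3}$$

Each scale therefore trades the length of a description of $c$ against its accuracy.

**Lemma 3.1.** *For every weighted cover the following hold.*

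(i) *$0\le\psi_k\le a_kn$ and $|\psi_k(c)-\psi_k(c')|\le a_kn\,d(c,c')$.*

(ii) *$\psi_k(c)\le a_k^{-1}\ln(1/\mu_k(b))+a_kn\,d(c,b)$ for every atom $b$ of $\mu_k$.*

(iii) *If $c_1,\dots,c_N$ have pairwise distances at least $2\varepsilon$, then the average of the $\psi_0(c_i)$ is at least $-\ln(1/N+e^{-n\varepsilon})$.*

**Proof.** Parts (i) and (ii) are immediate from the definition. In (iii), each $b$ is at distance less than $\varepsilon$ from at most one $c_i$. So the average over $i$ of $e^{-n\,d(c_i,b)}$ is at most $1/N+e^{-n\varepsilon}$. Integrate over $b$ and apply Jensen's inequality. □

The lower bound uses a dual form of the definition. Let $C'$ be a finite class and let $c\in C'$ be random with law $\pi$. Define

$$\Phi_k(\pi)=\min_B\Big\{\frac{I(c;B)}{a_k}+a_kn\,E\,d(c,B)\Big\},\tag{4}$$

where $I$ is mutual information and $B$ ranges over random elements of $C'$ jointly distributed with $c$.

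**Lemma 3.2.** *$\Phi_k(\pi)$ is the minimum of $E_\pi\psi_k(c)$ over the probability measures $\mu_k$ on $C'$.*

**Proof.** Average (3) over $c$, and regard $q=q_c$ as the conditional law of $B$ given $c$. For fixed $(q_c)$, the minimum of $E_\pi\mathrm{KL}(q_c\|\mu_k)$ over $\mu_k$ is $I(c;B)$. □

## 4. Learning from a weighted cover

Fix a weighted cover $w$ and $\tau>0$. If $h=0$, then in this section $K$ denotes an integer with $a_Kn\le\tau$, and the later scales are ignored. Put $\lambda_k=a_k/4$ for $k<K$, and $\lambda_K=a_K/12$.

**The chained learning function**

For each $k<K$ keep a probability measure $\nu_k$ on pairs of sets, initially $\mu_k\times\mu_{k+1}$. Keep also a probability measure $\nu_K$ on sets, initially $\mu_K$. In round $t$:

(1) Put $z_t^k(x)=\int(b(x)-b'(x))\,d\nu_k(b,b')$ for $k<K$, and $z_t^K(x)=\int b(x)\,d\nu_K(b)$.

(2) Put $z_t=\sum_{k\le K}z_t^k$, and output $p_t=\max(-1,\min(1,z_t))$.

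(3) On receiving $(x_t,y_t)$, set $g_t=y_t$ if $y_tz_t(x_t)<1$, and $g_t=0$ otherwise.

(4) For $k<K$, multiply $\nu_k$ by $1+\lambda_kg_t(b(x_t)-b'(x_t))$ and normalize. Multiply $\nu_K$ by $1+\lambda_Kg_t(b(x_t)-z_t^K(x_t))$, which preserves its total mass.

**Theorem 4.1.** *The chained learning function satisfies $R_f(c)\le13\Psi_w(c)+\tau$ for every concept $c$. If $\zeta=\frac12$, this bound on the regret holds against every teacher, whatever its error probabilities.*

**Proof.** Fix $c$ and a teacher. Let $q_k$ attain the minimum in (3), and put

$$L_k=\mathrm{KL}(q_k\|\mu_k),\qquad\varepsilon_k=\int d(c,b)\,dq_k,\qquad\bar b_k=\int b\,dq_k .$$

Thus $\psi_k(c)=L_k/a_k+a_kn\varepsilon_k$. In sums over $t$, all functions are evaluated at $x_t$.

We have $y_t(c-p_t)\le g_t(c-z_t)$. Indeed, if $g_t=0$ then $p_t=y_t$, and otherwise $y_tp_t\ge y_tz_t$. Therefore

$$2R\le E\sum_tg_t\Big[(c-\bar b_0)+\sum_{k<K}(\bar b_k-\bar b_{k+1}-z_t^k)+(\bar b_K-z_t^K)\Big].\tag{5}$$

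The first term contributes at most $2n\varepsilon_0$.

Let $k<K$. Multiplying the normalizing constants of step (4) gives

$$\prod_t(1+\lambda_kg_tz_t^k)=\int\prod_t\big(1+\lambda_kg_t(b-b')\big)\,d(\mu_k\times\mu_{k+1}).$$

Take logarithms and apply (2) with $q_k\times q_{k+1}$. Use $u-u^2\le\ln(1+u)\le u-u^2/4$ for $|u|\le\frac12$, together with $\int(b-b')^2dD=4d(b,b')$. The result is

$$E\sum_tg_t(\bar b_k-\bar b_{k+1}-z_t^k)\le\frac{4(L_k+L_{k+1})}{a_k}+a_kn(\varepsilon_k+\varepsilon_{k+1})-\frac{Q_k}4,\tag{6}$$

where $Q_k=\lambda_kE\sum_tg_t^2(z_t^k)^2$. At scale $K$ the normalizing constants equal $1$, and the same argument gives

$$E\sum_tg_t(\bar b_K-z_t^K)\le\frac{12L_K}{a_K}+\Delta,\qquad\Delta=\lambda_KE\sum_tg_t^2\int(b-z_t^K)^2dq_K.\tag{7}$$

If $h=0$, then $\Delta\le4\lambda_Kn\le\tau$. Collecting terms in (5)–(7) gives $2R\le13\Psi_w(c)+\tau$. Nothing has been assumed about the teacher so far.

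Now let $h>0$, so that $a_K\le h$. We have

$$(b-z_t^K)^2\le3(b-c)^2+3(c-p_t)^2+3(p_t-z_t^K)^2 .$$

The first term contributes at most $a_Kn\varepsilon_K$ to $\Delta$. The second contributes at most $\frac h2\sum_tE|c-p_t|$, which is at most $R$ by (1). For the third, $z_t^K\in[-1,1]$ implies $|p_t-z_t^K|\le|z_t-z_t^K|$. By the Cauchy–Schwarz inequality,

$$(p_t-z_t^K)^2\le\Big(\sum_{k<K}\frac1{\lambda_k}\Big)\sum_{k<K}\lambda_k(z_t^k)^2\le\frac4{7a_K}\sum_{k<K}\lambda_k(z_t^k)^2 .$$

So the third term contributes at most $\frac17\sum_{k<K}Q_k$, which is absorbed by the negative terms in (6). After summation, each $L_k/a_k$ has coefficient at most $13$, and each $a_kn\varepsilon_k$ has coefficient at most $9$. Hence $2R\le13\Psi_w(c)+R$. □

## 5. The lower bound

In the next two lemmas, $f$ is any learning function and $\pi$ is a distribution on a finite class $C'$. We write $\bar R=E_\pi R_f(c)$ and $\Phi_k=\Phi_k(\pi)$. If $h=0$, then $K$ denotes an arbitrary nonnegative integer.

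**Lemma 5.1.** *If $\frac14\le\zeta\le\frac12$, then $\sum_{k=0}^K\Phi_k\le600\,\bar R$.*

**Proof.** Draw $c$ from $\pi$. Let $B_0,\dots,B_K$ attain the minima in (4) and be conditionally independent given $c$. Put $I_k=I(c;B_k)$ and $\varepsilon_k=E\,d(c,B_k)$. Put also $B_{-1}=c$ and $\varepsilon_{-1}=0$.

Split $\{0,\dots,K\}$ into its even and odd members. Call the two parts $S$ and $S'$, in such a way that

$$\sum_{k\in S}\Phi_k\ge\sum_{k\in S'}\Phi_k.\tag{8}$$

For $k\in S$ define

$$W_k=(B_i:i\in S',\ i>k),\qquad U_k=(B_{k-1},W_k).$$

These variables are nested. For $j,k\in S$, the variable $W_j$ determines $U_k$ if $j<k$, and $U_k$ determines $W_j$ if $j\ge k$.

*The teacher.* Define, recursively in $t$,

$$m_t(x)=E[c(x)\mid H_{t-1}],\qquad m_{k,t}(x)=E[c(x)\mid W_k,H_{t-1}],$$

$$\beta_t(x)=h\,c(x)+\frac15\sum_{k\in S}a_k\big(c(x)-m_{k,t}(x)\big).\tag{9}$$

Since $h\le\frac12$, we have $|\beta_t|\le\frac12+\frac25\cdot\frac{64}{63}<1$. All likelihoods are therefore positive, and Bayes' formula defines the conditional means of the next round for every sample. Also $c(c-m_{k,t})\ge0$, so $\beta_tc\ge h$.

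Thus for each value of $(c,B_0,\dots,B_K)$, formula (9) defines a $\zeta$-teacher for $c$. The regret, averaged over these values, is at most $\bar R$.

*The regret.* Put

$$v=\sum_tE\big(c(x_t)-m_t(x_t)\big)^2,\qquad v_k=\sum_tE\big(c(x_t)-m_{k,t}(x_t)\big)^2,\qquad G=hv+\sum_{k\in S}a_kv_k .$$

The point $x_t$ is independent of $(c,B_0,\dots,B_K,H_{t-1})$. Hence $v=\sum_tE(1-m_t^2)$ and $v_k=\sum_tE(1-m_{k,t}^2)=\sum_tE\,c(c-m_{k,t})$. It follows that

$$\sum_tE\,y_tc(x_t)=hn+\frac15\sum_{k\in S}a_kv_k .$$

The centered terms of (9) vanish on conditioning on the sample, so $E[y_t\mid H_{t-1},x_t]=h\,m_t(x_t)$. Consequently $E\,y_tp_t\le hE|m_t|$. Since $1-|m|\ge(1-m^2)/2$, we obtain $2\bar R\ge hv/2+\frac15\sum_{k\in S}a_kv_k$, and so

$$G\le10\bar R.\tag{10}$$

*The information disclosed.* For $k\in S$ let

$$J_k=I(U_k;H_n)=\sum_tI(U_k;y_t\mid H_{t-1},x_t),$$

and let $u_t(x)=E[c(x)\mid U_k,H_{t-1}]$. Condition (9) on $(U_k,H_{t-1},x_t)$. The terms with index $j<k$ vanish, because $W_j$ determines $U_k$. Therefore

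$$E[y_t\mid U_k,H_{t-1},x_t]-E[y_t\mid H_{t-1},x_t]=h(u_t-m_t)+\frac15\sum_{j\in S,\,j\ge k}a_j(u_t-m_{j,t}).$$

By Jensen's inequality, $\sum_tE(u_t-m_t)^2\le v$, and $\sum_tE(u_t-m_{j,t})^2\le v_j$ for $j\ge k$.

The divergence of a sign with mean $s$ from a sign with mean $s'$ is at most their $\chi^2$-divergence $(s-s')^2/(1-s'^2)$. Here $|s'|=h|m_t|\le\frac12$. Minkowski's inequality now gives

$$J_k\le\frac83\Big[h^2v+\frac1{25}\Big(\sum_{j\in S,\,j\ge k}a_j\sqrt{v_j}\Big)^2\Big].$$

Consecutive scales in $S$ have ratio $64$. By the Cauchy–Schwarz inequality, the last square is at most $\frac87a_k^{1/2}\sum_{j\in S,\,j\ge k}a_j^{3/2}v_j$. Moreover $\sum_{k\in S,\,k\le j}a_k^{-1/2}\le\frac87a_j^{-1/2}$. Finally $a_K>h/8$, so $h\sum_{k\in S}a_k^{-1}\le\frac{512}{63}$. These estimates yield

$$\sum_{k\in S}\frac{J_k}{a_k}\le\frac83\Big[\frac{512}{63}hv+\frac1{25}\cdot\frac{64}{49}\sum_{j\in S}a_jv_j\Big]\le22\,G.\tag{11}$$

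*A competitor in (4).* Fix $k\in S$. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Using fresh randomness, draw $\tilde c$ from the conditional law of $c$ given $(W_k,H_{T-1})$. Then $E\,d(c,\tilde c)=v_k/(2n)$.

The variable $\tilde c$ may carry much information about $c$, but it carries little about $B_{k-1}$. Indeed,

$$I(B_{k-1};\tilde c)\le I(B_{k-1};W_k)+I(B_{k-1};H_n\mid W_k)\le\sum_{i\in S',\,i>k}I_i+J_k .$$

Here we used $I(B_{k-1};W_k)\le I(c;W_k)\le\sum_{i\in S',\,i>k}I_i$, which follows from conditional independence.

Now generate $B$ from $B_{k-1}$ alone, using the conditional law of $\tilde c$ given $B_{k-1}$. Then $c\to B_{k-1}\to B$ is a Markov chain, and $(B_{k-1},B)$ has the same law as $(B_{k-1},\tilde c)$. Hence $I(c;B)\le I(B_{k-1};\tilde c)$, and

$$E\,d(c,B)\le\varepsilon_{k-1}+E\,d(B_{k-1},\tilde c)\le2\varepsilon_{k-1}+\frac{v_k}{2n}.$$

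Substituting this $B$ in (4) gives

$$\Phi_k\le\frac1{a_k}\sum_{i\in S',\,i>k}I_i+2a_kn\varepsilon_{k-1}+\frac{J_k}{a_k}+\frac{a_kv_k}2 .$$

Sum over $k\in S$. For $i\in S'$ we have $\sum_{k\in S,\,k<i}a_k^{-1}\le1/(4a_i)$ and $2a_{i+1}=a_i/4$. Together with (11), this gives

$$\sum_{k\in S}\Phi_k\le\frac14\sum_{i\in S'}\Phi_i+\frac{45}2G .$$

By (8), $\sum_{k\in S}\Phi_k\le30G$, and so $\sum_{k\le K}\Phi_k\le60G$. Inequality (10) completes the proof. □

For small $\zeta$ there are at most two scales, and the classical argument of [8, 9] suffices.

**Lemma 5.2.** *If $0<\zeta<\frac14$, then $\sum_{k=0}^K\Phi_k\le72\log(1/\zeta)\bar R$. If $\zeta=0$, then $\Phi_0\le\bar R\ln(e^3n/\bar R)$, the right side being $0$ when $\bar R=0$.*

**Proof.** Use the teacher $\beta_t=hc$, and define $m_t$ and $v$ as above. Then

$$2\bar R\ge h\sum_tE(1-|m_t|)\ge hv/2 .$$

Draw $\tilde c$ from the law of $c$ given $H_{T-1}$, with $T$ uniform. Substituting $\tilde c$ in (4) gives $\Phi_0\le I(c;H_n)+v/2$.

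Suppose $0<\zeta<\frac14$. Then $v\le8\bar R$. By convexity of the divergence,

$$I(c;y_t\mid H_{t-1},x_t)\le h\ln\frac{1-\zeta}\zeta\cdot\frac{E(1-m_t^2)}2 .$$

So $\Phi_0\le4(1+\ln(1/\zeta))\bar R$. Since $K=1$ and $\Phi_1\le8\Phi_0$, the first claim follows.

Suppose $\zeta=0$. Then $v/2\le2\bar R$. The binary entropy of $q$ is at most $q\ln(e/q)$, which is concave and increasing on $[0,1]$. Applying this with $q=(1-|m_t|)/2$ gives $I(c;H_n)\le\bar R\ln(en/\bar R)$. □

**Lemma 5.3.** *Let $0<\zeta\le\frac12$ and $\tau>0$. For every class $C$ and learning function $f$ there is a weighted cover $w$, supported on finitely many members of $C$, such that*

$$\Psi_w(c)\le7200\log(1/\zeta)\,R_f(c)+\tau\qquad\text{for all }c\in C .$$

**Proof.** Put $\Lambda=600\log(1/\zeta)$. If $h=0$, choose a finite $K$ with $\sum_{k>K}a_kn\le\tau/2$. By Lemma 3.1(i), the later scales then contribute at most $\tau/2$ for any choice of their measures. In the rest of the proof $\Psi_w$ denotes the sum over $k\le K$.

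For $\rho>0$ let $C_\rho=\{c\in C:R_f(c)\le\rho\}$. Suppose $N$ members of $C_\rho$ have pairwise distances at least $4\Lambda\rho/n$. Apply Lemmas 3.1(iii), 3.2, 5.1 and 5.2 to the uniform distribution on them. This gives

$$-\ln(1/N+e^{-2\Lambda\rho})\le\Lambda\rho,$$

which bounds $N$. So there is a finite maximal such family $N_\rho$, and each member of $C_\rho$ is within $4\Lambda\rho/n$ of it.

Let $\rho_0=\tau/(12\Lambda)$, and let $\rho$ run through $\rho_0,2\rho_0,4\rho_0,\dots$ up to the first value that is at least $n$. Let $C'$ be the union of the corresponding families $N_\rho$. For $w$ supported on $C'$ and $\pi$ on $C'$, consider

$$E_\pi\big[\Psi_w(c)-\Lambda R_f(c)\big].$$

This function is continuous, convex in $w$ and linear in $\pi$, and both domains are compact and convex. By Lemmas 3.2, 5.1 and 5.2, its minimum over $w$ is at most $0$ for every $\pi$. The minimax theorem gives a single $w$ with $\Psi_w(c')\le\Lambda R_f(c')$ for all $c'\in C'$.

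Given $c\in C$, take the least listed $\rho$ with $R_f(c)\le\rho$. Then $\rho\le2R_f(c)+\rho_0$. Comparing $c$ with a nearest member of $N_\rho$ by Lemma 3.1(i), we get

$$\Psi_w(c)\le\Lambda\rho+\tfrac87\cdot4\Lambda\rho\le6\Lambda\rho\le12\Lambda R_f(c)+\tau/2 .\qquad\Box$$

Combining Theorem 4.1 with Lemma 5.3, and letting $\tau\to0$ for the first assertion, we obtain the main result.

**Theorem 5.4.** *For every distribution $D$, concept class $C$, $n\ge1$ and $0<\zeta\le\frac12$,*

$$\frac{\Psi_n(C,\zeta)}{7200\log(1/\zeta)}\ \le\ V_n(C,\zeta)\ \le\ 13\,\Psi_n(C,\zeta).$$

*Moreover, for every learning function $f$ and every $\tau>0$ there is a chained learning function $f'$ with*

$$R_{f'}(c)\le10^5\log(1/\zeta)\,R_f(c)+\tau\qquad\text{for all }c\in C .$$

In the following corollary, the equivalence of (i) and (ii) is the theorem of Benedek and Itai.

**Corollary 5.5.** *The following are equivalent.*

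(i) *$C$ is finitely coverable.*

(ii) *$C$ is learnable with respect to $D$: for all $\varepsilon,\delta>0$, a fixed number of error-free examples suffices to find a set $\varepsilon$-close to the target with probability $1-\delta$.*

(iii) *$V_n(C,\zeta)=o(n)$ for some $\zeta\in[0,\frac12]$.*

(iv) *Regret $o(n)$ is attainable uniformly over all $c\in C$ and all teachers.*

**Proof.** Assume (i), and take every $\mu_k$ uniform on a smallest $\varepsilon$-cover. By Lemma 3.1,

$$\Psi_n(C,\tfrac12)\le\tfrac87n\varepsilon+O\big(\sqrt{n\ln n_D(\varepsilon)}\big).$$

Since $\varepsilon$ is arbitrary, Theorem 4.1 gives (iv). Clearly (iv) implies (iii), and (iii) is equivalent to $V_n(C,0)=o(n)$.

If (i) fails, then for some $\varepsilon>0$ there are infinitely many concepts with pairwise distances at least $2\varepsilon$. Lemmas 3.1(iii), 3.2 and 5.2 give $n\varepsilon\le V\ln(e^3n/V)$ with $V=V_n(C,0)$. So (iii) fails.

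If $l$ examples suffice in (ii), then $V_n(C,0)\le l+(\varepsilon+\delta)n$, so (ii) implies (iii). Conversely, with error-free labels the sign of the average of $p_1,\dots,p_n$ has expected error at most $2R_f(c)/n$. Markov's inequality then gives (ii). □

**Notes.** (1) The weighted cover of Lemma 5.3 is supported on $C$. So for $\zeta\ge\frac14$, the distances between concepts determine $V_n$ up to an absolute constant.

(2) By the last assertion of Theorem 4.1, arbitrary labels cost only a constant factor more than labels that are correct with probability at least $\frac12$.

(3) If the teacher does not vary with time or with the sample, the average of $p_1,\dots,p_n$ has expected excess error at most $(13\Psi_w(c)+\tau)/n$ on a fresh example.

## 6. Examples

We first evaluate $\Psi_n$ for a class with $\log n_D(\varepsilon)\asymp1/\varepsilon$. For such classes and $\zeta=\frac12$, each single scale contributes $O(\sqrt n)$, while the entropy integral gives $\sqrt n\log n$. The exponent $\frac34$ below is that of the matching theorem of Leighton and Shor [12]. The proof adapts the ellipsoid and tent arguments used for that theorem (see [16]).

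**Theorem 6.1.** *Let $D$ be uniform on $[0,1]^2$, and let $C$ consist of the regions below the graphs of $1$-Lipschitz functions $\varphi:[0,1]\to[0,1]$. For $\frac14\le\zeta\le\frac12$, with absolute constants,*

$$V_n(C,\zeta)\asymp\sqrt n\,\Big(\log\frac2{\max(1-2\zeta,\ n^{-1/2})}\Big)^{3/4}.$$

**Proof.** Put $M=1+\min(K,\lceil\log_{64}n\rceil)$, which has the order of the logarithm in the statement. Put $\alpha=1/(4\sqrt M)$. By Theorem 5.4 it suffices to show that $\Psi_n\asymp M\sqrt{n\alpha}$.

*Upper bound.* Expand $\varphi=\sum_{i\ge1}\theta_ie_i$, where $e_1=1$ and $e_i(x)=\sqrt2\cos(\pi(i-1)x)$ for $i\ge2$. Since $|\theta_1|\le1$ and $\|\varphi'\|_2\le1$, we have $\sum i^2\theta_i^2\le2$.

Let $r_k=a_k\sqrt{n\alpha}$. By Lemma 3.1(i), the scales with $r_k<1$ contribute at most $\frac87\sqrt{n/\alpha}=O(M\sqrt{n\alpha})$ in total. At most $M$ scales remain.

For a remaining scale, write $r=r_k$ and $\sigma^2=\alpha^2/r^3$. Let $\mu_k$ be the law of the region below $\sum_{i\le r}\gamma_ie_i$, with independent $\gamma_i\sim N(0,\sigma^2(r/i)^4)$. In (3), take $q$ given by independent $\gamma_i\sim N(\theta_i,\sigma^2)$. Put

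$$\eta_k=\sum_ii^2\theta_i^2\min(i/r_k,\ r_k/i)^2 .$$

Summing geometric series gives $\sum_k\eta_k\le5$. Now use $\sum_{i\le r}\ln(r/i)\le r$, and bound the distance between two regions by the $L^2$ distance between their boundary functions. This gives

$$\mathrm{KL}(q\|\mu_k)\le r\Big(2+\frac{\eta_k}{2\alpha^2}\Big),\qquad\int d(c,b)\,dq\le\frac{\sqrt{\alpha^2+\eta_k}}r\le\frac\alpha r\Big(1+\frac{\eta_k}{2\alpha^2}\Big).$$

Hence $\psi_k(c)\le\sqrt{n\alpha}\,(3+\eta_k/\alpha^2)$, and these scales contribute at most $83M\sqrt{n\alpha}$.

*Lower bound.* Let $j_0\ge0$ be the least integer with $64^{j_0}\ge n\alpha$, and let $J=1+\min(K,j_0)$. Since $\sqrt n/6\le n\alpha\le n$, we have $M/4\le J\le M$.

Construct a random $\varphi$ as follows. Start from the constant $\frac12$. For $j=j_0-J+1,\dots,j_0$ in turn, cut $[0,1]$ into $8^j$ equal cells. The current function is linear on each cell, and we call the cell *active* if its slope is at most $1-\alpha$ in absolute value. On each active cell add, with an independent random sign, the tent that has slopes $\pm\alpha$ and vanishes at the ends of the cell.

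The final function is $1$-Lipschitz and stays within $\frac17$ of $\frac12$. At every stage the slope at a random point has second moment at most $J\alpha^2\le\frac1{16}$. So the expected fraction of active cells is at least $\frac89$.

Fix a level $j$ and condition on the earlier levels. Over the middle half of an active cell, take the parallelogram of points within vertical distance $\alpha8^{-j}/8$ of the current graph. Its area is $A=\alpha64^{-j}/8$. The new tent has height at least $\alpha8^{-j}/4$ there, and all later tents together have height at most $\alpha8^{-j}/14$. So the parallelogram lies entirely inside or entirely outside the final concept $c$, according to the sign of the tent.

If $N$ cells are active, then for every set $b$ and every $s>0$,

$$E\big[e^{-s\,d(c,b)}\mid\text{earlier levels}\big]\le\Big(\frac{1+e^{-sA}}2\Big)^N .$$

Take $k=j_0-j$ and $s=a_k^2n$, so that $sA\ge\frac1{512}$. For every $\mu_k$, Jensen's inequality gives

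$$E\,\psi_k(c)\ge8^k\cdot\tfrac89\,8^j\ln\frac2{1+e^{-1/512}}=\Omega(\sqrt{n\alpha}).$$

Summing over the $J$ levels completes the proof. □

**Example 6.2.** The sizes of ordinary covers do not determine $V_n$. Let $X$ be the disjoint union of blocks $X_j$, $j\ge1$, where $X_j$ has $2^j$ points of mass $4^{-j}$. Let $C$ consist of the sets contained in a single block. Then $\log n_D(\varepsilon)\asymp1/\varepsilon$ as $\varepsilon\to0$, just as for the class of Theorem 6.1.

At every scale, give weight $\frac12$ to $\emptyset$ and spread weight $2^{-j-1}$ evenly over the subsets of $X_j$. For $c\subseteq X_j$, Lemma 3.1 gives

$$\psi_k(c)\le\min(2^{j+1}/a_k,\ a_kn2^{-j})+\min(1/a_k,\ a_kn).$$

The sum over $k$ is $O(\sqrt n)$, uniformly in $j$. Thus $V_n(C,\frac12)=O(\sqrt n)$, with no logarithmic factor.

**Example 6.3.** The factor $\log(1/\zeta)$ in Theorem 5.4 cannot be avoided by any quantity that depends only on the distances between concepts. Fix $0<\zeta\le2^{-7}$ and let $N\to\infty$. Take $X=\{0,1\}^N$, the concepts $c_i=\{x:x(i)=1\}$, and $n=\lceil\zeta^{-1}\ln N\rceil$.

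Under $D_1$, the coordinates are independent with mean $\zeta$. Under $D_2$, the point is uniform on $X$ with probability $4\zeta(1-\zeta)$, and is the zero vector otherwise. In both cases all pairwise distances equal $2\zeta(1-\zeta)$.

Under $D_1$, predict $-1$ for $T=\lceil8\ln N/(\zeta\ln(1/\zeta))\rceil$ rounds. Afterwards follow a concept containing the most positively labeled points among these. In each round the count of the target increases with conditional probability at least $\frac34\zeta$, and any other count with conditional probability at most $2\zeta^2$. By Chernoff's bounds, the count of the target exceeds $\zeta T/2$ with probability $1-o(1)$. Any other count does so with probability at most $(4e\zeta)^{\zeta T/2}\le N^{-2}$. Hence

$$V_n\le\zeta T+o(\zeta n)=\Big(\frac8{\ln(1/\zeta)}+o(1)\Big)\ln N .$$

Under $D_2$, take a uniformly random target and error-free labels. With probability $1-o(1)$ there are at least $\lfloor\frac12\log N\rfloor$ uniform draws, and at least two concepts are still consistent before each of the first $\lfloor\frac12\log N\rfloor$ of them. The posterior is uniform on the consistent concepts. If there are at least two, and $q$ is the fraction of them containing a uniform point, then the learner errs with probability at least $E\,q(1-q)\ge\frac18$. Hence $V_n\ge(\frac1{16}-o(1))\log N$.

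The two values differ by a factor $\Omega(\log(1/\zeta))$. Both bounds also hold for error-free labels, so in that case the distances do not determine $V_n$ within any constant factor.

## 7. Conclusions

Finite covers decide whether a class can be learned under a known distribution. Weighted covers determine how many mistakes learning with errors requires, for each class and for each target. Their precision, a factor $O(\log(1/\zeta))$, is the best that distances between concepts allow.

**Open problem.** The chained learning function depends on $\zeta$ through its last scale. Is there, for every $C$, $D$ and $n$, a single learning function whose regret is $O(V_n(C,\zeta))$ for all $\frac14\le\zeta\le\frac12$ simultaneously?
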